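\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Iterative Trimming for Entangled Single-Sample Distributions:\\ A Short Proof via the Discarded Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entangled single-sample distributions model data in which all observations share one parameter but each has its own unknown noise level. Yuan and Liang (2020) proved, for mean estimation and for linear regression, that logarithmically many rounds of iterative trimming reach an error governed by the $\lceil\alpha n\rceil$ least noisy of the $n$ observations. We give one short proof of both theorems. The proof looks at the samples that the algorithm discards. They have the largest residuals, so they carry almost as much noise as any other set of the same size. This one-line inequality about real numbers replaces the overlap argument for the mean and the permutation and singular value argument for regression. We obtain the same trimming fractions, error bounds and iteration counts under the same assumptions, and the failure probability no longer grows with the number of rounds.
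\end{abstract}

\section{INTRODUCTION}

This paper concerns estimation from $n$ independent observations drawn from $n$ different distributions with a common parameter. The basic example is a family of distributions with one mean and with unknown, unequal covariances. The model describes measurements of uneven quality, where a few very noisy observations can ruin the empirical mean or the least squares fit.

A natural remedy is iterative trimming: keep the $k=\lceil\alpha n\rceil$ samples that the current estimate fits best, refit on them, and repeat. \citet{yuan2020} analyzed this method assuming only second moments of the noise. Their Theorem 1 treats the mean in $\R^d$. For $\alpha\ge 4/5$, a logarithmic number $T$ of rounds gives error $O(\sqrt{d\lambda_{(k)}})$ with probability at least $1-5T/(4n)$, where $\lambda_{(k)}$ is the $k$-th smallest spectral norm of the covariances. Their Theorem 2 is the counterpart for linear regression. Both proofs intersect the retained set with the set of the $k$ low-variance samples, and then trade each wrongly retained sample for a wrongly discarded one. For regression the trade takes place inside a sum of vectors, which brings in signs, a permutation matrix and a singular value estimate.

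We prove both theorems without this decomposition. If the current error is $e$, every absolute residual is within $e$ of the noise magnitude of its sample. Summing this fact over sets of $k$ retained samples loses $2ke$, which is too much for a contraction. But keeping the $k$ smallest residuals is the same as \emph{discarding} the $m=n-k$ largest, and summing over sets of $m$ discarded samples loses only $2me$. Since the total noise is fixed, we get
\[
\text{retained noise}\ \le\ \text{noise of any $k$ samples}\ +\ 2me .
\]
The next error is at most the retained noise divided by $k$ (times a conditioning constant, for regression), so the iteration contracts when $m/k$ is small. Randomness enters once, through Chebyshev's inequality for a sum that does not depend on the iterates. The algorithms are unchanged, so we report no new experiments.

\section{RELATED WORK}

\noindent{\bf Entangled distributions.}
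\citet{chierichetti2014} studied the Gaussian case, and \citet{pensia2019} treated symmetric unimodal distributions. Later rates for the mean are due to \citet{liang2020}, \citet{compton2024} and, in high dimension, \citet{diakonikolas2025}. \citet{compton2026} obtained near-optimal rates for regression. These works tolerate many more high-noise samples, but they use other estimators and assume Gaussian or symmetric noise, so they do not contain the theorems considered here. The closest work is \citet{yuan2020}, whose proofs are the only earlier ones we know. The theorems, the use of Chebyshev's inequality on the total noise magnitude, and the form of the one-step recursion are theirs. Our contribution is the derivation of that recursion.

\medskip
\noindent{\bf Robust mean estimation.}
Averaging the nearest neighbors of a reference point is also used against adversarial corruption, for instance in the nearest neighbor mixing of \citet{allouah2023}. Our argument likewise assumes nothing about the $m$ high-noise samples.

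\medskip
\noindent{\bf Robust regression.}
Least trimmed squares goes back to \citet{rousseeuw1984}, and the alternating update is the concentration step of \citet{rousseeuw2006}. \citet{bhatia2015} proved linear convergence under adversarial responses by following the $\ell_2$ norm of the corruption on the retained set. Our retained noise is an $\ell_1$ analogue of that quantity. The largest residuals are the object of study in the hard thresholding analysis of \citet{bhatia2017}; see also \citet{pensia2020}. The permutation argument used by Yuan and Liang comes from \citet{shen2019}. Our Lemma~\ref{lem:discard} is the standard comparison from empirical risk minimization, that optimizing a uniformly $\eta$-accurate surrogate loses at most $2\eta$, applied to the choice of the discarded set.

\section{MEAN ESTIMATION}

Let $x_1,\dots,x_n\in\R^d$ be independent, with common mean $\mu^\star$ and covariance matrices $\Sigma_1,\dots,\Sigma_n$. The task is to estimate $\mu^\star$.

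\paragraph{Notations}
Write $[n]=\{1,\dots,n\}$. For $\alpha\in(0,1]$, put $k=\lceil\alpha n\rceil$ and $m=n-k$, so that $m/k\le(1-\alpha)/\alpha$. For $a\in\R^n$ and $S\subseteq[n]$, put $a(S)=\sum_{i\in S}a_i$. The norm $\|\cdot\|$ is Euclidean. The largest eigenvalues $\lambda_{\max}(\Sigma_i)$, sorted in increasing order, are $\lambda_{(1)}\le\dots\le\lambda_{(n)}$.

\subsection{Iterative Trimmed Mean Algorithm}

Algorithm~\ref{alg:itm} is the method of \citet{yuan2020}. They define $S_t$ as a set of size $k$ minimizing the sum of squared distances to $\mu_t$, which is the same rule. Ties may be broken arbitrarily.

\begin{algorithm}[ht]
\caption{Iterative Trimmed Mean (ITM)}
\label{alg:itm}
\begin{algorithmic}[1]
\STATE $\mu_0\leftarrow\frac1n\sum_{i=1}^n x_i$
\FOR{$t=0,\dots,T-1$}
\STATE $S_t\leftarrow$ the indices of the $k$ smallest residuals $\|x_i-\mu_t\|$
\STATE $\mu_{t+1}\leftarrow\frac1k\sum_{i\in S_t}x_i$
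\ENDFOR
\STATE \textbf{return} $\mu_T$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

We use two facts about scalars. The first is the only probabilistic step.

\begin{lemma}
\label{lem:noise}
Let $s\ge0$, let $S^\star$ be a fixed set of $k$ indices, and let $a_i$, $i\in S^\star$, be independent real random variables with $\E a_i^2\le s^2$. Then $a(S^\star)\le 2ks$ with probability at least $1-1/k$.
\end{lemma}

\begin{proof}
The case $s=0$ is trivial. Otherwise $a(S^\star)$ has mean at most $ks$ and variance at most $ks^2$, so by Chebyshev's inequality it exceeds $2ks$ with probability at most $ks^2/(ks)^2=1/k$.
\end{proof}

The second describes the trimming step. In its applications, $a_i$ is a noise magnitude, $r_i$ is an absolute residual, and $e$ is the current error.

\begin{lemma}
\label{lem:discard}
Let $a,r\in\R^n$ satisfy $|r_i-a_i|\le e$ for all $i$, and let $S$ index the $k$ smallest entries of $r$. Then every $S^\star\subseteq[n]$ of size $k$ satisfies
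\[
a(S)\le a(S^\star)+2me .
\]
\end{lemma}

\begin{proof}
The sets $D=[n]\setminus S$ and $D^\star=[n]\setminus S^\star$ have size $m$, and $D$ indexes the $m$ largest entries of $r$. Hence
\[
a(S)-a(S^\star)=a(D^\star)-a(D)\le r(D^\star)-r(D)+2me\le 2me. \qedhere
\]
\end{proof}

The main theorem follows directly.

\begin{theorem}
\label{thm:mean}
Run ITM with $\alpha\ge 4/5$, and let $s=\sqrt{d\lambda_{(k)}}$. With probability at least $1-\frac1k\ge1-\frac{5}{4n}$, simultaneously for all $T\ge0$,
\[
\|\mu_T-\mu^\star\|\le 2^{-T}\|\mu_0-\mu^\star\|+4s .
\]
In particular, for $s>0$ the error is at most $5\sqrt{d\lambda_{(k)}}$ once $T\ge\log_2(\|\mu_0-\mu^\star\|/s)$.
\end{theorem}

\begin{proof}
Put $a_i=\|x_i-\mu^\star\|$ and $e_t=\|\mu_t-\mu^\star\|$. Fix a set $S^\star$ of $k$ indices with $\lambda_{\max}(\Sigma_i)\le\lambda_{(k)}$. For these indices $\E a_i^2=\operatorname{Tr}\Sigma_i\le s^2$, so Lemma~\ref{lem:noise} gives $a(S^\star)\le2ks$ with probability at least $1-1/k$. Work on this event.

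In every round, the residual $r_i=\|x_i-\mu_t\|$ is within $e_t$ of $a_i$. By the triangle inequality and Lemma~\ref{lem:discard},
\begin{equation}
\label{eq:mean}
k\,e_{t+1}=\Big\|\sum_{i\in S_t}(x_i-\mu^\star)\Big\|\le a(S_t)\le 2ks+2m\,e_t .
\end{equation}
Since $m/k\le1/4$, this gives $e_{t+1}-4s\le\frac12(e_t-4s)$. Iterating proves the bound.
\end{proof}

This contains Theorem 1 of \citet{yuan2020}, with their constant $c$ equal to $5$ and their failure probability $5T/(4n)$ reduced to $5/(4n)$. One event serves all rounds, so $T$ may depend on the data. None of the remarks below is needed for the proof.

\begin{remark}
\label{rem:gauss}
The exponential confidence that Yuan and Liang note for Gaussian samples is also retained. The Gaussian concentration inequality states that $\mathbb{P}(f(g)\ge\E f(g)+u)\le\exp(-u^2/(2L^2))$ for a standard Gaussian vector $g$, an $L$-Lipschitz function $f$ and $u>0$ \citep[Theorem 5.6]{boucheron2013}. Writing $x_i=\mu^\star+\Sigma_i^{1/2}g_i$ makes $a(S^\star)$ a $\sqrt{k\lambda_{(k)}}$-Lipschitz function of $(g_i)_{i\in S^\star}$. Taking $u=ks$ replaces the failure probability $1/k$ by $\exp(-kd/2)$.
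\end{remark}

\begin{remark}
Their extension to every $\alpha>2/3$ can be read off \eqref{eq:mean}: with $\kappa=2m/k<1$, we have $e_T\le\kappa^Te_0+2s/(1-\kappa)$. The coefficient $2m/k$ in the deterministic step cannot be lowered. Take $d=1$, $\mu^\star=0$ and $\mu_t=e>0$, and place $k$ samples at $0$ and $m$ samples at $2e-\eta$, where $0<\eta<e$. Then $a(S^\star)=0$ for the first group, all of the second group is retained, and $e_{t+1}=m(2e-\eta)/k$.
\end{remark}

\begin{remark}
We compare with the earlier proof. It splits $S_t\cup S^\star$ into $S_t\cap S^\star$, $S_t\setminus S^\star$ and $S^\star\setminus S_t$. It recenters the second part at $\mu_t$, exchanges it for the third, recenters that part at $\mu^\star$, and bounds the number of exchanged samples. Lemma~\ref{lem:discard} reaches the same recursion in one line, without asking how $S_t$ and $S^\star$ meet. The whitening by $\Sigma_i^{-1/2}$ and the union bound over rounds are also gone. Singular covariances, ties and non-integer $\alpha n$ need no separate treatment.
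\end{remark}

\section{LINEAR REGRESSION}

Now the observations are $y_i=x_i^\top\beta^\star+\epsilon_i$ for $i\in[n]$, and the task is to estimate $\beta^\star\in\R^d$. The errors $\epsilon_i$ are independent, with mean zero and standard deviations $\sigma_i$, sorted as $\sigma_{(1)}\le\dots\le\sigma_{(n)}$. The covariates are independent of the errors, so we condition on them and regard them as fixed. Let $X_S$ be the matrix with rows $x_i^\top$, $i\in S$. We use the assumption of \citet{yuan2020}, and only at the subset size $k=\lceil\alpha n\rceil$.

\begin{assumption}
\label{ass:design}
Every $x_i$ is a unit vector, and there is $c_1>0$ such that $\lambda_{\min}(X_S^\top X_S)\ge k/c_1$ for all $S\subseteq[n]$ of size $k$.
\end{assumption}

\begin{remark}
\label{rem:trace}
Since $\operatorname{Tr}(X_S^\top X_S)=k$, the assumption forces $c_1\ge d\ge1$. Thus the value $c_1\approx1$ suggested for Gaussian designs in the remarks of \citet{yuan2020} is unavailable for unit rows when $d\ge2$. This does not affect their theorem.
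\end{remark}

\subsection{Iterative Trimmed Squares Minimization}

Algorithm~\ref{alg:itsm} refits by least squares in place of averaging. Under Assumption~\ref{ass:design}, every fit is unique.

\begin{algorithm}[ht]
\caption{Iterative Trimmed Squares Minimization (ITSM)}
\label{alg:itsm}
\begin{algorithmic}[1]
\STATE $\beta_0\leftarrow$ the least squares fit to all $n$ samples
\FOR{$t=0,\dots,T-1$}
\STATE $S_t\leftarrow$ the indices of the $k$ smallest residuals $|y_i-x_i^\top\beta_t|$
\STATE $\beta_{t+1}\leftarrow$ the least squares fit to the samples in $S_t$
\ENDFOR
\STATE \textbf{return} $\beta_T$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

No further lemma is needed, because Lemma~\ref{lem:discard} does not depend on how the retained samples are refitted.

\begin{theorem}
\label{thm:reg}
Let Assumption~\ref{ass:design} hold, run ITSM with $\alpha\ge\frac{4c_1}{1+4c_1}$, and let $s=\sigma_{(k)}$. With probability at least $1-\frac1k\ge1-\frac{1+4c_1}{4c_1n}$, simultaneously for all $T\ge0$,
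\[
\|\beta_T-\beta^\star\|\le2^{-T}\|\beta_0-\beta^\star\|+4c_1s .
\]
In particular, for $s>0$ the error is at most $5c_1\sigma_{(k)}$ once $T\ge\log_2(\|\beta_0-\beta^\star\|/s)$.
\end{theorem}

\begin{proof}
Put $a_i=|\epsilon_i|$ and $e_t=\|\beta_t-\beta^\star\|$. Fix a set $S^\star$ of $k$ indices with $\sigma_i\le s$, and work on the event $a(S^\star)\le2ks$ of Lemma~\ref{lem:noise}.

As $\|x_i\|=1$, the residual $r_i=|\epsilon_i-x_i^\top(\beta_t-\beta^\star)|$ is within $e_t$ of $a_i$. Assumption~\ref{ass:design}, the normal equations, the triangle inequality and Lemma~\ref{lem:discard} give, in that order,
\begin{equation}
\label{eq:reg}
\frac{k}{c_1}\,e_{t+1}\le\big\|X_{S_t}^\top X_{S_t}(\beta_{t+1}-\beta^\star)\big\|=\Big\|\sum_{i\in S_t}\epsilon_ix_i\Big\|\le a(S_t)\le2ks+2m\,e_t .
\end{equation}
Since $m/k\le1/(4c_1)$, this gives $e_{t+1}-4c_1s\le\frac12(e_t-4c_1s)$. Iterating proves the bound. The last assertion uses $c_1\ge1$, from Remark~\ref{rem:trace}.
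\end{proof}

This contains Theorem 2 of \citet{yuan2020}, again with $c=5$ and without the factor $T$ in the failure probability. For Gaussian errors, Remark~\ref{rem:gauss} applied to the scalars $\epsilon_i$ lowers the failure probability to $\exp(-k/2)$.

\begin{remark}
The earlier proof splits $\sum_{i\in S_t}\epsilon_ix_i$ with diagonal selection matrices, pairs $S_t\setminus S^\star$ with $S^\star\setminus S_t$, and chooses a sign for each pair. It then needs a separate claim, adapted from \citet{shen2019}, on the top singular value of a signed and permuted product of design matrices. Line \eqref{eq:reg} replaces all of these steps, because it passes to scalars before it uses the selection rule.
\end{remark}

\begin{remark}
The earlier proof passes through an inequality involving $\psi^+(j)=\max_{|S|=j}\lambda_{\max}(X_S^\top X_S)$ at $j=|S_t\setminus S^\star|$, and then relaxes it by $\psi^+(j)\le j\le m$. That inequality is not part of the theorem, but it too can be obtained with scalars if one keeps their pairing. Write $\beta_{t+1}-\beta^\star=e_{t+1}u$ with $\|u\|=1$, and put $w_i=|x_i^\top u|\le1$ and $\delta_i=|x_i^\top(\beta_t-\beta^\star)|$. Any bijection $\pi:S_t\setminus S^\star\to S^\star\setminus S_t$ has $r_i\le r_{\pi(i)}$, and so $a_i\le a_{\pi(i)}+\delta_i+\delta_{\pi(i)}$. The normal equations and the Cauchy--Schwarz inequality then give
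\[
\lambda_{\min}(X_{S_t}^\top X_{S_t})\,e_{t+1}\le\sum_{i\in S_t}a_iw_i\le a(S^\star)+\sum_{i\in S_t\setminus S^\star}w_i(\delta_i+\delta_{\pi(i)})\le a(S^\star)+2\psi^+(j)\,e_t .
\]
\end{remark}

\end{document}
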